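# The Price of the Harder View in Active Co-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Ma, Ren and Tzamos (2024) turn online learners for two weakly dependent views into an efficient co-training algorithm. Its label complexity scales with the larger of the two mistake bounds. We show that the smaller bound cannot take its place in any algorithm that, like theirs, treats the learner for the first view as a black box, and we identify what the second view costs.

Let the first view have mistake bound $M$, and let the second have an arbitrary class $H$ over $n$-bit inputs. For conditionally independent views and balanced labels, polynomial-time co-training of this kind with $O(Mn^c)$ labels is possible if and only if $H$ is weakly learnable in polynomial time under random classification noise of rate $\Omega(n^{-c})$. Under low-noise LPN, parities therefore require nearly $n$ labels even when $M$ is a large constant. If both learners are black boxes, we prove an unconditional bound that is linear in the larger mistake bound while the smaller one is logarithmic.

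Under general weak dependence, we give a stream-based algorithm with $O(M/\eta+M/\alpha)$ labels. Here $\alpha$ is the minority class probability, and $\eta$ is a rate of adversarial label noise at which $H$ is efficiently weakly learnable.

## 1. Introduction

In co-training (Blum & Mitchell, 1998), an example consists of two views, each of which determines the label. Unlabeled examples are informative because correct hypotheses for the two views must agree. Under weak dependence (Abney, 2002), agreement nearly identifies the target, and a constant number of labels suffices if running time is ignored.

Diakonikolas et al. (2024) gave a general route to efficient algorithms. Suppose the views have efficient online learners with mistake bounds $M_1$ and $M_2$. Their Theorem 3.2 uses these learners as black boxes and makes $\tilde O(\max\{M_1,M_2\}/\alpha)$ label queries, however small the target error $\epsilon$ is.

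The two views are often very unequal. One may be a short description that is learned after a few corrections, and the other a high-dimensional object. The easy view alone can cost order $M_1/\epsilon$ labels, because its remaining mistakes become hard to find. One would like the hard view to point at those mistakes, while being trained only on labels that the easy view supplies for free.

*Can efficient co-training pay only for the easier view? If not, which property of the harder view sets the price?*

We study this question in a model that keeps the first view a black box and places no restriction on how the second is used.

**Definition 1.1.** (Co-Trainer for $H$) Let $H$ be a class over the second view. A co-trainer for $H$ receives parameters $n,M,\lambda,\alpha,\epsilon$ and a pool of i.i.d. unlabeled examples whose views have at most $n$ bits. It also has oracle access to an online learner $\mathcal A$ with mistake bound $M$ for the first view. It may query labels of pool examples adaptively, and it may call $\mathcal A$ on arbitrary histories, including mislabeled ones.

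The output is a predictor, which may read both views and call $\mathcal A$. Its error must be at most $\epsilon$ with probability at least $2/3$. This is required for every first-view class, every such $\mathcal A$, and every $\lambda$-weakly dependent distribution that has second-view target in $H$ and gives each label probability at least $\alpha$.

A co-trainer has *cost* $T$ if the pool size, the training time and the time for one prediction are each at most $T$. It is *polynomial-time* if $T$ is a fixed polynomial in $n,M,1/\lambda,1/\alpha,1/\epsilon$. Our lower bounds allow pool access. Our algorithms are stream-based: they decide whether to query an example when it arrives.

### 1.1. Our Contributions

**A Lower Bound for Every Class** Theorem 3.1 converts a co-trainer for $H$ with at most $M/(1000\eta)$ labels and cost at most $\eta^{-M/4}$ into a weak learner for $H$ under random classification noise of small rate $\eta$. It uses only conditionally independent views, balanced labels and $\epsilon=\eta/4$. At that accuracy, passive learning of the first view already succeeds with $O(M/\eta)$ labels (Littlestone, 1989). So if $H$ is sufficiently hard at noise rate $\eta$, the second view and the label queries together save only a constant factor.

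For parities, low-noise LPN rules out $F(M)\,n^{c}$ labels for every function $F$ and every $c<1$ (Corollary 4.4). When both learners are black boxes, no assumption is needed: more than $M_2/20$ labels are necessary even if $M_1$ is logarithmic in $M_2$ and in the number of oracle calls (Theorem 3.4).

**A Matching Algorithm** Theorem 4.1 replaces the second online learner by a weak learner that tolerates noise rate $\eta$, and uses $O(M/\eta+M/\alpha)$ labels. This bound depends on neither $\epsilon$, $\lambda$, nor the dimension of $H$. Tolerance to random noise suffices when $\lambda=1$, and tolerance to adversarial noise suffices for every $\lambda>0$. For $\lambda=1$ and balanced labels, the two theorems give an equivalence for every class (Corollary 4.3).

**Concrete Classes** Table 1 lists the consequences. For decision lists, which cover all the Boolean classes tabulated by Diakonikolas et al., a separate argument shows that the smaller mistake bound does suffice.

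| Class of the second view | Labels in polynomial time | Conditions |
|---|---|---|
| Decision lists | $O(M/\alpha)$ | any $\lambda>0$ |
| Unions of $k$ intervals | $O(M/\alpha)$ | any $\lambda>0$ |
| $\gamma$-margin halfspaces | $O(M/\gamma+M/\alpha)$ | any $\lambda>0$ |
| Parities on $n$ bits | not $F(M)\,n^c$, for any $F$ and $c<1$ | low-noise LPN; already for $\lambda=1$, $\alpha=1/4$ |

*Table 1. Label complexity when the first view is a black box with mistake bound $M$.*

Two questions remain open. We do not prove a lower bound for an explicit first-view class. For $\lambda<1$, our lower bound still applies, but the two directions involve different noise models and do not give an equivalence.

### 1.2. Related Work

**Co-Training and Label Noise** Blum & Mitchell (1998) showed that, under conditional independence, a predictor on one view supplies randomly corrupted labels for the other. Strong learnability under such noise is therefore sufficient for co-training; see also Blanchard et al. (2016). Theorem 3.1 is a quantitative converse, and Theorem 4.1 needs only weak learning. When both views are linear separators, one label suffices under conditional independence (Balcan & Blum, 2010). It also suffices under weak dependence for homogeneous separators on centered data with a margin (Blum & Mansour, 2017). Those algorithms use the structure of both views.

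**Unequal Sources of Supervision** Muslea et al. (2006) study active learning with strong and weak views experimentally. Zhang & Chaudhuri (2015) analyze active learning with a cheap, inaccurate labeler. The obstacle studied here is computational, and it disappears with unlimited running time (Remark 3.3).

**Techniques** Boosting across views goes back to Collins & Singer (1999). Our algorithm uses the martingale booster of Long & Servedio (2005), and Kalai & Servedio (2005) earlier used branching programs to boost under noise. We add the observation that a node where boosting stalls is a good place to query labels. Constructions that reveal the target after enough labeled examples appear in Decatur et al. (1999). The step from distinguishing to predicting is due to Yao (1982).

## 2. Notations and Preliminaries

An example $(x_1,x_2)\sim D$ has label $y=h_1^*(x_1)=h_2^*(x_2)\in\{\pm1\}$. We write $D_i$ for the law of $x_i$, and $D^y,D_i^y$ for the laws given the label. The distribution is *$\lambda$-weakly dependent* if $D^y\ge\lambda\,D_1^y\times D_2^y$ for both labels. The case $\lambda=1$ is conditional independence.

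An online learner is a map $\mathcal A(\sigma,x)\in\{\pm1\}$, where the history $\sigma$ is a sequence of labeled points. It has mistake bound $M$ if it errs at most $M$ times on every sequence labeled by a concept in its class.

**Definition 2.1.** (Noise-Tolerant Weak Learner) Let $(x,z)$ have an arbitrary $x$-marginal. It has *random noise* of rate $\eta$ if, for some $h\in H$, the label $z$ is $h(x)$ flipped independently with probability $\eta$. It has *adversarial noise* of rate $\eta$ if $\Pr(z\ne h(x))\le\eta$ for some $h\in H$.

An $(\eta,\beta)$-weak learner for either model outputs, with probability at least $2/3$ on every such distribution, a hypothesis $g$ with $\Pr(g(x)=z)\ge1/2+\beta$. Its cost bounds its sample size, its running time and the evaluation time of $g$. It is polynomial-time if its cost and $1/\beta$ are polynomial in $n$.

The following form of the agreement lemma of Abney (2002) and Blum & Mansour (2017) is all we need.

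**Lemma 2.2.** *If $D$ is $\lambda$-weakly dependent and $\Pr(f(x_1)\ne g(x_2))\le\lambda\epsilon'$, then $f(x_1)$ differs from one of $y,-y,+1,-1$ with probability at most $\epsilon'$.*

*Proof.* Fix a label, and let $p$ and $q$ be the conditional probabilities of $f=1$ and $g=1$. The conditional disagreement is at least $\lambda(p(1-q)+q(1-p))\ge\lambda\min\{p,1-p\}$. Averaging over the label shows that $f$ differs from its majority value within each class with total probability at most $\epsilon'$. □

## 3. Co-Training Implies Noise-Tolerant Learning

**Theorem 3.1.** *Let $M\ge4$ and $1/\eta\ge10^6$ be integers with $2^{n-1}\ge\eta^{-4M}$. Suppose $H$ has a co-trainer for mistake bound $M$, $\lambda=1$, $\alpha=1/4$ and $\epsilon=\eta/4$ that has cost $T\le\eta^{-M/4}$ and makes at most $M/(1000\eta)$ label queries. Then $H$ has an $(\eta,\eta^{2M}/4)$-weak learner under random noise, of cost $\mathrm{poly}(n)\,\eta^{-O(M)}$.*

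We first explain the idea. The first view consists of a noisy copy of the label and a random tag, which secretly records whether the copy is wrong. The online learner reveals this secret once it has been shown $M$ wrong copies. A successful co-trainer must therefore locate wrong copies more often than chance allows.

A reduction that holds only noisy data cannot tell which copies are wrong. It therefore adds a second layer of noise of its own. Each wrong copy is equally likely to come from either layer, and the co-trainer cannot tell which. So the co-trainer also locates the reduction's flips, which the reduction can check. If the input labels were purely random, those flips would be perfectly hidden.

*Proof of Theorem 3.1.* Fix $h\in H$ and a marginal $\mu$. If $h$ takes some value with probability below $1/4$, a constant hypothesis has advantage at least $1/5$. Our weak learner will include both constants among its candidates, so assume that each value has probability at least $1/4$.

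**The instance.** Let $U=\{0,1\}^{n-1}$ be the set of *tags*. Choose $E:U\to\{\pm1\}$ with independent values, each equal to $-1$ with probability $p=2\eta(1-\eta)$. Call a tag $u$ *exceptional* if $E(u)=-1$.

To generate an example, draw $x\sim\mu$ and a uniform tag $u$. The views are
$$x_1=(b,u)\ \text{ with }\ b=h(x)E(u),\qquad x_2=x .$$
The first-view target is $f_E(b,u)=bE(u)$. Given $y$, the first view is $(yE(u),u)$, which is independent of $x$. Hence $\lambda=1$ for every $E$.

A tag $u$ is *marked* in a history if the history contains some point $(b,u)$ with label $-b$. A call $\mathcal A_E(\sigma,(b,u))$ is *opening* if $\sigma$ has at least $M$ distinct marked tags and the first $M$ of them are exceptional. An opening call returns $f_E(b,u)$. Every other call returns the *default answer*, which is $-b$ if $u$ is marked and $b$ otherwise.

On a correctly labeled sequence, every marked tag is exceptional and every mistake marks a new tag. After $M$ marks, all calls are opening. Thus $\mathcal A_E$ has mistake bound $M$ for the class $\{f_E\}$, and the co-trainer's guarantee applies for every $E$.

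**The extended run.** Draw $E$ and run the co-trainer, which we may assume never repeats a label query. Then form $M$ batches of $1/\eta$ fresh examples. In each batch, select the first example on which the output predictor differs from $b$, if there is one. Finally, make one call whose history consists of the selected first views, each labeled $-b$.

The number of examples and the number of calls are both at most
$$T':=3MT/\eta\le\eta^{-M}.$$
We draw $T'$ examples in advance. Their tags are distinct except with probability $T'^2/|U|\le\eta^{2M}$.

Put $k=\lfloor M/4\rfloor$ and $Q=\lfloor k/(100\eta)\rfloor$. Since $k\ge M/7$, there are at most $Q$ label queries. Call a query exceptional if its tag is exceptional. Define two events.

- $\mathcal E_1$: the tags are distinct, and $k$ exceptional queries are made before any opening call.
- $\mathcal E_2$: the tags are distinct, some call is opening, and fewer than $k$ exceptional queries precede the first such call.

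**Claim 3.2.** *Either $\Pr(\mathcal E_1)\ge1/8$ or $\Pr(\mathcal E_2)\ge3^{-M}/4$.*

*Proof of Claim 3.2.* Suppose $\Pr(\mathcal E_1)<1/8$. By Chebyshev's inequality, at least an $\eta$ fraction of the tags are exceptional, except with probability $\eta^{2M}$. So with probability at least $2/3-1/8-2\eta^{2M}\ge1/2$, all of the following hold:

- the exceptional fraction is at least $\eta$;
- the predictor has error at most $\eta/4$;
- training did not make $k$ exceptional queries before any opening call.

Condition on such an outcome of $E$ and of training. On a fresh example, the probability that the predictor differs from $b$ and the tag is exceptional is at least $3\eta/4$. The probability that it differs from $b$ and the tag is not exceptional is at most $\eta/4$. Each batch therefore selects an exceptional tag with probability at least $\frac34(1-e^{-3/4})>\frac13$, independently of the other batches.

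If all batches do so and the tags are distinct, the final call is opening and $\mathcal E_2$ holds. Hence $\Pr(\mathcal E_2)\ge3^{-M}/2-\eta^{2M}\ge3^{-M}/4$. □

**Two tests.** We are given $T'$ samples $(x^{(i)},z^{(i)})$ with $x^{(i)}\sim\mu$. In the *noisy case*, $z^{(i)}=h(x^{(i)})e_i$, where the $e_i$ are independent and equal $-1$ with probability $\eta$. In the *null case*, the labels are independent uniform signs.

Both tests draw uniform tags $u_i$ and reject if two coincide. They lazily sample a function $\xi:U\to\{\pm1\}$ with independent values, each equal to $-1$ with probability $\eta$. They then set
$$b_i=z^{(i)}\xi(u_i)$$
and simulate the extended run on the examples $((b_i,u_i),x^{(i)})$, enforcing its time and query limits.

In the simulation, every call receives the default answer. Label queries are answered from a guessed set $G\subseteq[Q]$: the $j$-th query receives $-b$ if $j\in G$, and $b$ otherwise.

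- *Test 1* chooses $G$ uniformly among the sets of size $k$. It accepts if all queries indexed by $G$ are made and $\xi=-1$ on their tags.
- *Test 2* chooses $G$ uniformly among the sets of size less than $k$, and $J$ uniformly in $[T']$. It accepts if the $J$-th call has at least $M$ distinct marked tags and $\xi=-1$ on the first $M$.

In either test, the number of choices for $G$ is at most $(eQ/k)^k\le(32\eta)^{-k}$.

**The null case.** The $b_i$ are uniform and independent of $\xi$, so the whole simulated run is independent of $\xi$. Test 1 accepts with probability at most $\eta^k$, and Test 2 with probability at most $\eta^M$.

**The noisy case.** Condition on distinct tags. For the analysis, set $e(u_i)=e_i$, extend $e$ to $U$ by independent noise of rate $\eta$, and let $E=e\,\xi$. Then $E$ and the examples have exactly their joint law in the extended run, given distinct tags. Use the same coins for the true run and the simulated run.

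Now condition on $E$, the examples, these coins and the guesses. This determines both runs. At an exceptional tag, $(e,\xi)$ equals $(-1,1)$ or $(1,-1)$, and the two possibilities have equal probability. The examples depend on $e$ and $\xi$ only through $E$. Therefore *the values of $\xi$ on the exceptional tags are conditionally independent uniform signs*.

Suppose $\Pr(\mathcal E_1)\ge1/8$. On $\mathcal E_1$, the set $G$ equals the positions of the first $k$ exceptional queries with probability at least $(32\eta)^k$. The two runs then coincide up to the last of these queries. So Test 1 accepts with probability at least
$$\tfrac18(32\eta)^k2^{-k}\ge2\eta^k .$$

Otherwise $\Pr(\mathcal E_2)\ge3^{-M}/4$. On $\mathcal E_2$, with probability at least $\eta^k/T'$, the index $J$ is the first opening call and $G$ lists the exceptional queries before it. The two runs then coincide up to that call. Using $k\le M/4$ and $T'\le3M\eta^{-M/2}$, Test 2 accepts with probability at least
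$$\frac{3^{-M}}4\cdot\frac{\eta^k}{T'}\cdot2^{-M}\ \ge\ \frac{\eta^{3M/4}}{12M\,6^M}\ \ge\ 2\eta^M .$$
The last step uses $24M\le4^M$ and $\eta^{-1/4}\ge24$.

Thus one of the tests accepts the noisy case with probability at least $\eta^M$ more than the null case.

**From testing to predicting.** Choose $i\in[T']$ and a sign $z'$ uniformly. To predict on $x$, run a test on $i-1$ noisy samples, then $(x,z')$, then $T'-i$ samples whose labels have been replaced by uniform signs. Predict $z'$ if the test accepts, and $-z'$ otherwise.

For fixed $i$, the advantage of this prediction equals the difference between the acceptance probabilities of two consecutive hybrids. These differences telescope. For the successful test, the expected advantage is therefore at least $\eta^M/T'\ge\beta_0:=\eta^{2M}$.

Fixing the samples and all coins gives a deterministic hypothesis. Advantages are at most $1/2$, so this hypothesis has advantage at least $\beta_0/2$ with probability at least $\beta_0$. Generate $O(1/\beta_0)$ hypotheses from each test and add the two constants. Estimate every advantage to within $\beta_0/8$ on fresh samples, and return the best candidate. With probability at least $2/3$, its advantage is at least $\beta_0/4$. □

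**Remark 3.3.** A restriction on the cost is necessary. The labels of $N$ examples are determined by the at most $M$ positions at which $\mathcal A$ errs on them. If $H$ is efficiently PAC learnable, one can try all these patterns and train both views on each. Lemma 2.2 then lets one select a pair as in Step 5 of Appendix B. This takes $O(1)$ labels and time $(nM/(\lambda\alpha\epsilon))^{O(M)}$.

The reduction of Diakonikolas et al. also treats the second learner as a black box. For such reductions the lower bound is unconditional. The proof is in Appendix A.

**Theorem 3.4.** *Consider an algorithm that co-trains for all pairs of classes, given oracle access to online learners with mistake bounds $M_1$ and $M_2$. It may use unlimited computation. Suppose its pool size, its number of calls in training and its number of calls per prediction are each at most $T$. If*
$$2\ln(20TM_2)\le M_1\le M_2/4,$$
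*then it needs more than $M_2/20$ label queries. This holds already for $\lambda=1$, $\alpha=1/4$, $\epsilon=1/(10M_2)$ and views of $O(\log(TM_2))$ bits.*

## 4. Co-Training via Noise-Tolerant Weak Learning

We now show that noise tolerance is also sufficient.

**Theorem 4.1.** *Let $\eta<1/2$, and let $\mathcal W$ be an $(\eta,\beta)$-weak learner for $H$ of cost $m$. Assume that either (i) $\mathcal W$ tolerates adversarial noise and $\lambda>0$, or (ii) $\mathcal W$ tolerates random noise and $\lambda=1$. Then there is a stream-based co-trainer for $H$ that makes*
$$O\big((M+\log(1/\delta))(1/\eta+1/\alpha)\big)$$
*label queries and has cost $\mathrm{poly}(n,m,M,1/(\beta\eta\lambda\alpha\epsilon\delta))$. With probability at least $1-\delta$, it outputs $(f,g)$ with $\Pr(f(x_1)=g(x_2)=y)\ge1-\epsilon$.*

Algorithm 1 boosts $\mathcal W$ to imitate the current first-view hypothesis $f$. This needs no labels. If boosting finishes, the two views agree and Lemma 2.2 applies. If it stalls, $\mathcal W$ has met more noise than it tolerates. That noise consists of mistakes of $f$, so about $1/\eta$ queries uncover one.

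We use the parameters
$$\epsilon'=\frac{\min\{\epsilon,\alpha\}}4,\quad\delta'=\frac{\delta}{10(M+1)},\quad\zeta=\lambda\epsilon'\delta',\quad K=\Big\lceil\frac8{\beta^2}\ln\frac2\zeta\Big\rceil,\quad\tau=\frac\zeta{6K^2}.$$

Each phase builds a branching program with nodes $(t,i)$, where $0\le t\le K$ and $i\in\{-t,-t+2,\dots,t\}$. An example starts at $(0,0)$. Its route depends only on $x_2$ and on independent uniform seeds $r_0,\dots,r_{K-1}\in[0,1]$. A node $(K,i)$ outputs $\mathrm{sign}(i)$.

> **Algorithm 1** Co-training by boosting until stuck
>
> Start with the empty history $\sigma$. In each phase, let $f=\mathcal A(\sigma,\cdot)$ and $z=f(x_1)$. Apply Steps 1–4 to the nodes $v=(t,i)$ with $t<K$, in order of $t$.
>
> 1. Estimate $w_s(v)=\Pr(\text{reach }v,\ z=s)$ to within $\tau$ for $s=\pm1$. If the estimate for some $s$ is at most $2\tau$, make $v$ a leaf with output $-s$ and move to the next node. Otherwise, let $P^s$ be the law of $x_2$ given that $v$ is reached and $z=s$.
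> 2. For each pair $\theta_+,\theta_-\in[0,1]$ of multiples of $1/(10m)$, run $\mathcal W$ independently $\lceil\log_2(K^2/\delta')\rceil$ times. Its samples $(x,s)$ have $s$ uniform and $x\sim(1-\theta_s)P^s+\theta_sP^{-s}$. For each output $g_v$, estimate $p_s=P^s(g_v=1)$ by $\hat p_s\in[0,1]$ to within $\beta/4$.
> 3. If some $g_v$ has $\hat p_+-\hat p_-\ge3\beta/2$, put $\bar p=(\hat p_++\hat p_-)/2$. Route to $(t+1,i+1)$ if $r_t\le\frac12+\frac12(\mathbf 1[g_v(x_2)=1]-\bar p)$, and to $(t+1,i-1)$ otherwise.
> 4. If no $g_v$ qualifies, $v$ is *stuck*. Repeatedly choose a uniform sign $s$, wait for an example that reaches $v$ with $z=s$, and query it. At the first mistake of $f$, append it to $\sigma$ and start a new phase.
>
> Once the program is complete, fix its seeds at random to obtain $g$.
>
> 5. Estimate $\min_s\Pr(f=s)$ to within $\alpha/8$. If the estimate is below $\alpha/2$, query consecutive examples until $f$ errs, append that example to $\sigma$, and start a new phase.
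> 6. Otherwise, query $O(\log(1/\delta))$ examples. Return $(f,g)$ if $f$ is right on most of them, and $(-f,-g)$ if not.

**Lemma 4.2.** *At a node $v$ that reaches Step 2, let $a_s=\Pr(y\ne s\mid\text{reach }v,\ z=s)$. If $a_+,a_-\le\eta$, then with probability at least $1-\delta'/K^2$, some output of Step 2 has $p_+-p_-\ge2\beta$.*

*Proof.* It suffices to find one grid point at which each run succeeds with probability at least $1/2$.

In case (i), take $\theta_+=\theta_-=0$. The label $s$ differs from $h_2^*(x)$ with probability $(a_++a_-)/2\le\eta$, so the guarantee of $\mathcal W$ applies. The advantage of its output is $(p_+-p_-)/2$.

In case (ii), let $R^s$ be the law of $x_2$ given that $v$ is reached and $y=s$. Reaching $v$ depends only on $x_2$ and the seeds, so conditional independence gives
$$P^s=(1-a_s)R^s+a_sR^{-s}.$$
Since $a_{-s}\le1-\eta\le1-a_s$, the law $(1-\eta)R^s+\eta R^{-s}$ is a convex combination of $P^s$ and $P^{-s}$. With these exact mixtures, $(x,s)$ has marginal $(R^++R^-)/2$ and random noise of rate exactly $\eta$.

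Rounding the weights to the grid changes the law of $m$ samples by at most $1/10$ in total variation. So with probability at least $2/3-1/10$, the output has advantage at least $\beta$ under the exact mixtures. Writing $\Delta=R^+(g_v=1)-R^-(g_v=1)$, this says $(1-2\eta)\Delta\ge2\beta$. Hence $p_+-p_-=(1-a_+-a_-)\Delta\ge2\beta$. □

*Proof of Theorem 4.1.* The history is a correctly labeled sequence of mistakes of $\mathcal A$, so there are at most $M+1$ phases. Each phase processes at most $K^2$ nodes.

We use enough unlabeled examples that all estimates of a phase are accurate with probability $1-\delta'$. Every event on which we condition then has probability at least $\tau$. Rejection sampling therefore finishes within a polynomial time limit, except with a further probability $\delta'$ per phase. Assume that none of these failures occurs, and that the conclusion of Lemma 4.2 holds wherever the lemma applies. This excludes probability at most $3\delta/10$.

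*A completed program agrees with $f$.* At a routing node, $p_+\ge\bar p+\beta/2$ and $p_-\le\bar p-\beta/2$. Given that the node is reached and $z=s$, the next step thus has direction $s$ with probability at least $1/2+\beta/4$. Let $\tanh\omega=\beta/2$, and define
$$\Phi_t=\sum_{i,s}w_s(t,i)\,e^{-\omega si}.$$
Then $\Phi_0=1$. Leaves contribute nothing to later levels, so
$$\Phi_{t+1}\le\Big(\cosh\omega-\frac\beta2\sinh\omega\Big)\Phi_t=\sqrt{1-\beta^2/4}\;\Phi_t .$$
The probability of reaching level $K$ and disagreeing with $z$ is at most $\Phi_K\le e^{-K\beta^2/8}\le\zeta/2$. The leaves add at most $3\tau K^2=\zeta/2$.

By Markov's inequality, the fixed seeds give $\Pr(f\ne g)\le\lambda\epsilon'$ except with probability $\delta'$. Over all phases, this excludes a further $\delta/10$.

*Correctness.* By Lemma 2.2, $f$ is $\epsilon'$-close to a constant or to $\pm y$. In the first case $\min_s\Pr(f=s)\le\alpha/4$, and in the second it is at least $3\alpha/4$. Step 5 separates these cases. Step 6 chooses the correct sign except with probability $\delta/10$. The returned pair then errs with probability at most $\epsilon'+\lambda\epsilon'\le\epsilon$.

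*Labels.* At a stuck node, Lemma 4.2 gives $\max_sa_s>\eta$. Each query in Step 4 therefore finds a mistake with conditional probability at least $\eta/2$. Each query in Step 5 does so with probability at least $3\alpha/4$. At most $M$ mistakes are ever found. By a Chernoff bound, the stated number of queries is exceeded with probability at most $\delta/10$, and we stop the algorithm if it is. □

### 4.1. A Characterization under Conditional Independence

**Corollary 4.3.** *Let $H=(H_n)$ be any family of classes, and fix $c>0$. For $\lambda=1$ and $\alpha=1/4$, the following statements, each understood for all large $n$, are equivalent.*

*(a) $H$ has a polynomial-time weak learner under random noise of some rate $\Omega(n^{-c})$.*

*(b) $H$ has a polynomial-time stream-based co-trainer with $O(Mn^c)$ label queries.*

*(c) For some function $F$, $H$ has a polynomial-time co-trainer with $F(M)\,n^c$ label queries.*

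*Proof.* Theorem 4.1 shows that (a) implies (b), and (b) clearly implies (c).

Assume (c), with cost at most $(nM/\epsilon)^a$. Fix a constant $M\ge4$ with $M/4>a(1+1/c)$. Let $C=\max\{1,1000F(M)/M\}$, and let $1/\eta$ be an integer between $Cn^c$ and $2Cn^c$. The number of queries is then at most $M/(1000\eta)$.

Since $n\le\eta^{-1/c}$, the cost at $\epsilon=\eta/4$ is at most $(4M)^a\eta^{-a(1+1/c)}$. For large $n$ this is at most $\eta^{-M/4}$, and the other hypotheses of Theorem 3.1 hold too. As $M$ is constant, the resulting weak learner is polynomial-time. □

Let $\mathrm{LPN}_c$ be the following assumption. No polynomial-time algorithm has inverse-polynomial advantage in distinguishing samples $(x,\langle s,x\rangle+e)$ from uniform samples, where $s,x\in\mathbb F_2^n$ are uniform and $e\sim\mathrm{Ber}(n^{-c})$. This is the low-noise form of learning parity with noise (Blum et al., 1993; Alekhnovich, 2003).

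**Corollary 4.4.** *Assume $\mathrm{LPN}_c$, and let $0<c'<c$. For no function $F$ do parities have a polynomial-time co-trainer with $F(M)\,n^{c'}$ label queries, even for $\lambda=1$ and $\alpha=1/4$.*

*Proof.* Otherwise, Corollary 4.3 gives a polynomial-time weak learner at a rate that eventually exceeds $n^{-c}$. Add noise to the LPN samples to reach that rate, run the learner, and measure its advantage on fresh samples. This distinguishes LPN samples from uniform ones. □

Parities are efficiently learnable with mistake bound $n$, so Diakonikolas et al. obtain $\tilde O(M+n)$ labels in this setting. If $\mathrm{LPN}_c$ holds for every $c<1$, the exponent of $n$ in their bound is optimal.

### 4.2. Margin Halfspaces and Unions of Intervals

**Corollary 4.5.** *For every $\lambda>0$, $\gamma$-margin halfspaces on the unit sphere have a stream-based co-trainer with $O(M/\gamma+M/\alpha)$ labels. Unions of $k$ intervals have one with $O(M/\alpha)$ labels. The costs are polynomial in all parameters, including $1/\gamma$ and $k$.*

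*Proof.* For halfspaces we use the standard averaging learner (Servedio, 2003). Algorithm 1 runs $\mathcal W$ only on points in the support of $D_2$, so the margin is preserved. Under adversarial noise $\eta=\gamma/4$, the vector $v=\mathbf E[zx]$ satisfies
$$\|v\|\ge\langle w^*,v\rangle\ge(1-\eta)\gamma-\eta\ge\gamma/2,$$
where $w^*$ is the unit target vector.

Normalizing an estimate within distance $\gamma/8$ of $v$ gives a unit vector $u$ with $\langle u,v\rangle\ge\gamma/4$. For $t$ uniform in $[-1,1]$, we have $\mathbf E_t\,\mathrm{sign}(\langle u,x\rangle-t)=\langle u,x\rangle$. Some threshold therefore has advantage at least $\gamma/8$, and empirical risk minimization over thresholds finds one with advantage $\gamma/16$.

For intervals, empirical risk minimization by dynamic programming is a $(1/4,1/8)$-weak learner under adversarial noise. In both cases, apply Theorem 4.1(i). □

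### 4.3. Decision Lists

For decision lists we can avoid noise-tolerant learning altogether.

**Theorem 4.6.** *For every $\lambda>0$, decision lists over $\{0,1\}^n$ have a polynomial-time stream-based co-trainer with $O(M/\alpha)$ label queries.*

This includes disjunctions and conjunctions. For fixed $k$, it also covers $k$-CNF and $k$-term DNF formulas, which are conjunctions over $n^{O(k)}$ clause features.

The idea is to remove the points that satisfy rare literals. The first surviving rule of the target then defines a sizable region with a constant label. We can guess that rule, and the first views paired with its region provide exact labels for free. Appendix B gives the proof.

## Supplemental Material

## A. The Unconditional Lower Bound

*Proof of Theorem 3.4.* Suppose the algorithm makes at most $M_2/20$ queries. Use the instance of Section 3 with $M=M_1$ and exception probability $p=M_1/M_2\le1/4$. Let the second view be a uniform tag $v$, and let its target $h$ be a uniformly random function.

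The second online learner looks at the first occurrences of the first $M_2$ distinct tags in its history. If there are that many and all are labeled according to $h$, the call is *opening* and returns $h(v)$. Otherwise it gives a default answer: the first recorded label of $v$, or $+1$ if there is none. On a correctly labeled sequence, it errs only on the first $M_2$ distinct tags.

After training, evaluate the predictor on $M_2$ fresh test examples. Tags of $O(\log(TM_2))$ bits ensure that a tag collision has probability at most $0.01$. They also ensure that $h$ has a class of mass below $1/4$ with probability at most $0.01$. Since $\epsilon=1/(10M_2)$, all test predictions are correct with probability at least $0.99\cdot\frac23\cdot\frac9{10}>0.59$.

Compare this with an *ideal run*, in which label queries are answered truthfully but every call receives its default answer. The two runs coincide until an opening call.

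Condition on distinct tags. Given the transcript of the ideal run, the values $E(u)$ at unqueried first-view tags are independent and equal $-1$ with probability $p$. This holds because the uniform sign $h(v)$ masks $E(u)$ in $b=h(v)E(u)$. Likewise, the values $h(v)$ at unqueried second-view tags are independent, and each takes any specified value with probability at most $1-p$. We obtain four bounds.

1. The expected number of exceptional queries is at most $M_1/20$. It reaches $M_1/2$ with probability at most $0.1$.
2. Until then, opening the first learner requires at least $M_1/2$ unqueried exceptional tags. Each call succeeds with probability at most $p^{M_1/2}\le e^{-M_1/2}$.
3. Opening the second learner requires correct labels for at least $M_2/2$ unqueried tags. Each call succeeds with probability at most $(1-p)^{M_2/2}\le e^{-M_1/2}$.
4. All test predictions are correct with probability at most $(1-p)^{M_2}\le e^{-M_1}$.

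There are at most $2TM_2$ calls. So in the true run, all test predictions are correct with probability at most
$$0.01+0.1+2TM_2e^{-M_1/2}+e^{-M_1}<0.25,$$
a contradiction. □

## B. Co-Training with a Decision List

Let $\epsilon'=\min\{\epsilon,\alpha\}/4$ and $\tau=\alpha/(2(6n+1))$. Let $N$ be a polynomial sample size with which the algorithm of Rivest (1987) learns decision lists to error $\lambda\epsilon'/4$ with probability $0.99$. Put
$$\kappa=\min\{\tau/2,\ 1/(100N),\ \lambda\epsilon'/4\}.$$
The polynomially many estimates and tests below use unlabeled examples. We take enough examples that they all succeed with probability $0.99$.

**Claim B.1.** *Let $\nu$ be a measure on $\{0,1\}^n$ of mass at least $\alpha/2$, whose values on conjunctions can be estimated to within $\tau$. One can efficiently list at most $2n+1$ conjunctions such that one of them has $\nu$-mass at least $\tau$ and the target decision list is constant on it.*

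*Proof.* Start with $R=\{0,1\}^n$. While some undeleted literal $\ell$ has estimated $\nu(R\wedge\ell)\le2\tau$, delete it and replace $R$ by $R\wedge\neg\ell$. There are at most $2n$ deletions, each removing mass at most $3\tau$. At the end, $\nu(R)\ge\tau$, and $\nu(R\wedge\ell)\ge\tau$ for every undeleted literal.

List $R$ and these sets $R\wedge\ell$. Deleted literals are false throughout $R$. Hence the target is constant on $R\wedge\ell$ when $\ell$ is the first undeleted literal in its list. If there is no such literal, the target is constant on $R$. □

Call a set $C$ an *$s$-anchor* if $D_2(C)\ge\tau$ and the target equals $s$ on $C$. Given $x_2\in C$, the first view has label $s$. By weak dependence, its conditional law is at least $\lambda D_1^s$.

To *fit* $\mathcal A$ to one or more anchors, repeatedly test its current hypothesis on such first views, and append any mistake found to the history. Stop when the tests certify error at most $\lambda\kappa$ for each anchor. This takes at most $M$ updates and no label queries. Fitting to an $s$-anchor gives error at most $\kappa$ under $D_1^s$.

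*Proof of Theorem 4.6.* Query the first $\lceil100M/\alpha\rceil$ examples. With probability at least $0.99$, they include $20M$ examples of each class.

The procedure below makes several guesses. We try all $O(n^2M)$ combinations, sharing the labeled sample among them, and abandon a branch that exceeds its polynomial time limit. We analyze the branch in which every guess is correct.

*Step 1.* Apply Claim B.1 to $D_2$. Guess the listed set $C$ on which the target is constant, together with its label $s$. Then $C$ is an $s$-anchor.

*Step 2.* Let $w_1,\dots,w_{20M}$ be labeled first views of class $-s$. For each $j$ in turn, continue fitting $\mathcal A$ to $C$ and call the result $f_j$. If $f_j$ errs on $w_j$, append $w_j$ to the history.

The hypothesis $f_j$ is independent of $w_j$, and at most $M$ of the $w_j$ are misclassified. So the probability that every $f_j$ has error above $1/2$ under $D_1^{-s}$ is at most $\Pr(\mathrm{Bin}(20M,1/2)\le M)<0.01$. Guess an index $j$ for which this error is at most $1/2$.

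*Step 3.* Apply Claim B.1 to
$$\nu(S)=\Pr(f_j(x_1)=-s,\ x_2\in S).$$
This measure has mass at least $\alpha/2$, and it gives class $s$ mass at most $\kappa<\tau$. The set promised by the claim therefore has label $-s$. Guess this set $C'$. Since $\nu\le D_2$, it is a $(-s)$-anchor.

*Step 4.* Fit $\mathcal A$ to both anchors, obtaining $f$ with error at most $\kappa$. Use $f$ to label $N$ fresh examples. With probability at least $0.99$, all these labels are correct. Run Rivest's algorithm on the second views to obtain $g$. When it succeeds, $\Pr(f\ne g)\le\lambda\epsilon'/2$, and $f$ takes each value with probability at least $3\alpha/4$.

*Step 5.* For every branch, estimate $\Pr(f\ne g)$ to within $\lambda\epsilon'/4$ and $\min_s\Pr(f=s)$ to within $\alpha/8$. Choose any pair whose estimates are at most $3\lambda\epsilon'/4$ and at least $\alpha/2$, respectively. The correct branch qualifies.

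The chosen pair has disagreement at most $\lambda\epsilon'$, and its $f$ is more than $\epsilon'$ away from both constants. By Lemma 2.2, $f$ is $\epsilon'$-close to $y$ or to $-y$. A constant number of further labels determines the sign with probability $0.99$. The resulting pair has error at most $2\epsilon'\le\epsilon$, and the failure probabilities sum to less than $1/3$. □
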